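\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bZ}{\mathbb Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\biG}{\overset{\leftrightarrow}{G}}
\DeclareMathOperator{\Hom}{Hom}

\begin{document}

\title{The Excluded Minors for Integrality of Minimum Forward Cycle Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A minimum-weight cycle basis of a digraph can be computed in polynomial time. So can a minimum-weight forward cycle basis, which consists of directed cycles only. Neither has to be integral. Riccardi and Lindner call a graph opt-in if it has an integral minimum cycle basis for every weight function, and they ask for the structure of such graphs. The known examples are the planar graphs and a few small graphs.

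First, we solve the forward version of this problem. For a graph $G$, every weighted strongly connected digraph on $G$ has an integral minimum forward cycle basis if and only if $G$ has none of six explicit graphs as a minor. The six graphs are the members of the Petersen family other than $K_{4,4}-e$. Equivalently, $G$ is built from linklessly embeddable graphs and copies of $K_{4,4}-e$ by clique-sums of order at most two. The proof embeds $G$ in the $3$-sphere and represents short cycles by cuts in the universal cover of the complement.

Second, we show that all these graphs are opt-in. Hence minimum integral cycle bases, forward or not, can be found in polynomial time on linklessly embeddable graphs, in particular on apex graphs and $K_5$-minor-free graphs. We also prove that the linklessly embeddable graphs form the largest class of opt-in graphs that is closed under minors, parallel extensions, and $\Delta Y$- and $Y\Delta$-exchanges.
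\end{abstract}

\noindent\emph{Keywords:} integral cycle bases, forward cycle bases, minimum cycle basis, opt-in graphs, excluded minors, linkless embeddings, Petersen family

\section{Introduction}

A cycle basis is integral if every cycle is an integer combination of its members. Cycle-based formulations of periodic timetabling require this property~\cite{LP}. They benefit from bases that are short and that consist of directed cycles~\cite{MLE}. Without the integrality requirement, finding a shortest basis is a matroid problem. It is solvable in polynomial time both for arbitrary cycles~\cite{Horton,survey} and for directed cycles~\cite{GLS}, where one speaks of forward cycle bases. The integral bases do not form a matroid, and the output of these algorithms can fail to be integral.

On planar graphs the difficulty disappears, since some minimum cycle basis is always integral~\cite{LR,survey}. Riccardi and Lindner~\cite{RL} call the graphs with this property \emph{opt-in}. They prove that the class is minor-closed, so that it has a finite set $\mathcal X$ of forbidden minors. With the help of a computer search, they find that $K_7$ and the Petersen graph are opt-in and that $K_8$ is not. They ask on which classes beyond planar graphs the greedy approach remains valid, and whether $\mathcal X$ can be described structurally. They also ask for the complexity of the minimum integral forward cycle basis problem. For forward bases, we know of no earlier integrality theorem, even for planar digraphs.

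We show that these questions are governed by embeddings in three-dimensional space. By a theorem of Robertson, Seymour, and Thomas~\cite{RST95}, a graph has a linkless embedding if and only if it has no minor in the Petersen family, a list of seven graphs. Our main result, Theorem~\ref{thm:main}, is the following characterization.

\begin{quote}
\emph{Minimum forward cycle bases can be chosen integral, for all digraphs on a graph $G$ and all weights, if and only if $G$ has no minor in the Petersen family other than $K_{4,4}-e$. Every such graph is also opt-in.}
\end{quote}

For forward bases this is a complete answer in terms of the underlying graph. For non-forward bases it extends the planar theorem to all linklessly embeddable graphs, and it shows that every member of $\mathcal X$ contains one of the six graphs. We do not determine $\mathcal X$ itself. However, Theorem~\ref{thm:largest} shows that no larger class of opt-in graphs has the closure properties of the linklessly embeddable graphs.

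The proof studies the lattice generated by the cycles of weight at most $t$. In a suitable embedding in the $3$-sphere, every cycle bounds a disk that avoids the rest of the graph. B\"ohme's lemma~\cite{Bohme} makes such disks disjoint when any two of the cycles have a connected or empty intersection. Short directed cycles can meet in many separate places, so we allow the disks to intersect and lift them to the universal cover of the complement. There they become cuts, and submodularity shows that the cuts of weight at most $t$ span a ring. We then use an idea from the theory of ends of groups, due to Bergman~\cite{Bergman} and developed by Bowditch and Dunwoody (see~\cite{Bowditch,Dicks}): an invariant ring of cuts has a nested generating set. This yields integrality.

Section~\ref{sec:prelim} fixes notation and states the results that we use. Section~\ref{sec:lattice} introduces the lattice of short cycles and relates its torsion to minimum bases. We prove that there is no torsion for linklessly embeddable graphs in Section~\ref{sec:flat}, and for $K_{4,4}-e$ in Section~\ref{sec:k44}. Section~\ref{sec:six} constructs torsion in the other six members of the Petersen family. Section~\ref{sec:main} derives the characterization and its consequences, and Section~\ref{sec:conclusion} lists open questions.

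\section{Preliminaries and basic notions}\label{sec:prelim}

Graphs are finite and simple unless stated otherwise. Digraphs have no loops, but may have parallel and antiparallel arcs. The \emph{underlying graph} of a digraph $D$ has an edge $uv$ whenever some arc joins $u$ and $v$. We call $D$ a digraph \emph{on} $G$ if its underlying graph is a subgraph of $G$. The digraph $\biG$ has the two arcs $(u,v)$ and $(v,u)$ for each edge $uv$ of $G$.

A walk may traverse arcs in either direction. It is \emph{directed} if it traverses all of them forward. We identify a walk with the vector in $\bZ^{A(D)}$ that counts forward minus backward traversals, and we write $PQ$ for concatenation. A \emph{cycle} is a non-trivial closed walk without repeated vertices or arcs. The cycles generate the lattice $Z(D)\subseteq\bZ^{A(D)}$ of integer circulations. Every $z\in Z(D)$ has a \emph{conformal decomposition}: it is a sum of cycles in its support that traverse each arc $e$ only in the direction given by the sign of $z(e)$.

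A \emph{cycle basis} $\cB$ is a set of cycles that is a basis of the real span of $Z(D)$. It is \emph{forward} if all its cycles are directed. A forward cycle basis exists if and only if every block is strongly connected or a single arc~\cite{GLS}. The \emph{index} of $\cB$ is the index in $Z(D)$ of the lattice generated by $\cB$. The basis is \emph{integral} if its index is $1$, and \emph{undirected} if its index is odd, that is, if it is also a basis over $\mathbb F_2$. For weights $w:A(D)\to\mathbb R_{\ge0}$, the weight of a cycle is the total weight of its arcs, and the weight of a basis is the total weight of its cycles.

\begin{definition}[opt-in, forward opt-in]
A digraph is \emph{opt-in}~\cite{RL} if for every $w\ge0$ some minimum cycle basis is integral. This does not depend on the orientation, so the term also applies to graphs. A digraph that has a forward cycle basis is \emph{forward opt-in} if for every $w\ge0$ some minimum forward cycle basis is integral.
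\end{definition}

A \emph{$\Delta Y$-exchange} deletes the edges of a triangle and joins its three vertices to a new vertex. A \emph{$Y\Delta$-exchange} is the reverse operation. The \emph{Petersen family} consists of the seven graphs obtained from $K_6$ by these operations. Each has $15$ edges. They are $K_{4,4}^-:=K_{4,4}-e$ and the members of
\[
\cP:=\{K_6,\ K_{3,3,1},\ G_7,\ G_8,\ G_9,\ G_{10}\}.
\]
Here $G_n$ has $n$ vertices, $G_7$ arises from $K_6$ by one $\Delta Y$-exchange, $G_8$ is the non-bipartite member on eight vertices, and $G_{10}$ is the Petersen graph.

Embeddings in the $3$-sphere $\mathbb S^3$ are piecewise linear. An embedding of $G$ is \emph{linkless} if any two disjoint cycles have linking number zero. It is \emph{flat} if every cycle bounds a disk whose interior is disjoint from $G$. Such a disk is called a \emph{panel}.

\begin{theorem}[Robertson, Seymour, Thomas~\cite{RST93,RST95}]\label{thm:rst}
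A graph has a linkless embedding if and only if it has a flat embedding, and this holds if and only if it has no minor in the Petersen family. For a flat embedding of $G$, the group $\pi_1(\mathbb S^3\setminus G)$ is free.
\end{theorem}

A \emph{clique-sum of order $k$} of two graphs identifies a $k$-clique of one with a $k$-clique of the other, and then possibly deletes edges of that clique. We use the graph version of the splitter theorem.

\begin{theorem}[Seymour~\cite{Seymour}]\label{thm:splitter}
Let $H$ be a $3$-connected proper minor of a $3$-connected graph $G$, and suppose that $H$ is not a wheel. Then $G$ has a minor that arises from $H$ by joining two non-adjacent vertices, or by splitting a vertex into two adjacent vertices of degree at least three.
\end{theorem}

Finally, two subsets $S,S'$ of a set $\Omega$ \emph{cross} if the four sets $S\cap S'$, $S\setminus S'$, $S'\setminus S$, and $\Omega\setminus(S\cup S')$ are non-empty. This depends only on the bipartitions $\{S,S^c\}$ and $\{S',S'^c\}$.

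\begin{theorem}[structure trees; Dunwoody~\cite{Dunwoody}, see also {\cite[Section~II.1]{DD}}]\label{thm:tree}
Let a group $F$ act on a set $\Omega$. Let $\mathcal N$ be an $F$-invariant set of pairwise non-crossing bipartitions of $\Omega$ into non-empty parts, such that any two points are separated by only finitely many of them. Then $F$ acts on a possibly infinite tree $Y$ with edge set $\mathcal N$, and there is an equivariant map $\iota:\Omega\to V(Y)$ such that an edge separates $\iota(x)$ from $\iota(y)$ in $Y$ if and only if, as a bipartition, it separates $x$ from $y$.
\end{theorem}

\section{The lattice of short cycles}\label{sec:lattice}

To treat forward and non-forward bases together, we let the length of an arc depend on the direction of traversal. A \emph{length function} $\ell=(\ell^+,\ell^-)$ assigns to each arc a forward and a backward length in $[0,\infty]$. The non-forward problem corresponds to $\ell=(w,w)$, and the forward problem to $\ell=(w,\infty)$. Reversing an arc and swapping its two lengths changes nothing. For a graph we therefore fix any orientation and write $\ell(u,v)$ for the length of the step from $u$ to $v$.

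\begin{definition}[short cycles, torsion-free graphs]
Fix $t\in[0,\infty)$. A closed walk is \emph{short} if its length is at most $t$. Let $L(D,\ell,t)$ be the lattice generated by the short cycles, and let $T(D,\ell,t)$ be the torsion subgroup of $Z(D)/L(D,\ell,t)$. A graph $G$ is \emph{torsion-free} if $T(G,\ell,t)=0$ for all $\ell$ and $t$.
\end{definition}

We omit arguments that are clear from the context. Every short closed walk is a sum of short cycles and so lies in $L$. Since $\bZ^{A(D)}/Z(D)$ has no torsion, $T$ is also the torsion subgroup of $\bZ^{A(D)}/L$. In particular, deleting an arc that lies on no short cycle does not change $T$.

\begin{proposition}[Torsion and minimum bases]\label{prop:greedy}
Let $w\ge0$. Let $\mathcal C$ be the set of all cycles of $D$, up to sign, and put $\ell=(w,w)$; or let $\mathcal C$ be the set of directed cycles and put $\ell=(w,\infty)$. Let $\cB$ be a cycle basis of minimum weight among those contained in $\mathcal C$.
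\begin{enumerate}
\item If the members of $\mathcal C$ have distinct weights and $T(D,\ell,t)=0$ for all $t$, then $\cB$ is integral.
\item If some $T(D,\ell,t)$ has an element of order two, then $\cB$ is not undirected.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $L_t$ for $L(D,\ell,t)$ and $\cB_t$ for the set of members of $\cB$ of weight at most $t$. By basis exchange, $\cB_t$ and $L_t$ have the same real span.

(1) We show by induction on the weight that each $C\in\mathcal C$ is an integer combination of $\cB$. If $C\notin\cB$, then $C$ lies in the span of $\cB_t$ for some $t<w(C)$. So a positive multiple of $C$ lies in $L_t$. As there is no torsion, $C\in L_t$, and the induction hypothesis applies to the generators of $L_t$. Thus $\cB$ generates $L_t$ for large $t$. Then $Z(D)/L_t$ is finite and has no torsion, so $L_t=Z(D)$.

(2) Let $z\notin L_t$ and $2z\in L_t$, and let $k$ be the index of $\cB$. Then $kz$ is an integer combination of $\cB$ that lies in the span of $\cB_t$. Hence $kz\in L_t$, and $k$ must be even.
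\end{proof}

The next lemma is a simple form of the uncrossing argument used in Section~\ref{sec:flat}.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $P,P'$ be walks from $u$ to $v$, and let $Q,Q'$ be walks from $v$ to $u$. If $PQ$ and $P'Q'$ are short, then $PQ'$ and $P'Q$ lie in $L$.
\end{lemma}

\begin{proof}
The lengths of $PQ'$ and $P'Q$ add up to at most $2t$, so one of them is short. Their sum equals $PQ+P'Q'$, which lies in $L$.
\end{proof}

\begin{lemma}[Parallel arcs]\label{lem:parallel}
Let $G$ be the underlying graph of $D$, and let $\ell_0(u,v)$ be the least length of a step from $u$ to $v$ in $D$. Then $T(D,\ell,t)\cong T(G,\ell_0,t)$.
\end{lemma}

\begin{proof}
Let $A_0$ be the set of arcs that lie on short cycles. Let $\pi:\bZ^{A_0}\to\bZ^{E(G)}$ send each arc to its edge, with the appropriate sign. The image of $\pi$ is a coordinate sublattice. Short cycles of $D$ project to short closed walks, and short cycles of $G$ lift to short cycles. So $\pi(L(D))=L(G)$, and it remains to show that $\ker\pi\subseteq L(D)$.

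The kernel is generated by the cycles formed by two arcs of $A_0$ with the same ends $u,v$. Take a short cycle through each of the two arcs, and let $s,s'$ be the steps in which these cycles traverse them. If the steps have opposite directions, then $ss'\in L(D)$ by Lemma~\ref{lem:exchange}. Otherwise write the cycles as $sQ$ and $s'Q'$. Then $s-s'=sQ'-s'Q'\in L(D)$ by the same lemma.
\end{proof}

\begin{lemma}[Minors]\label{lem:minor}
If $H$ is a minor of $G$, then for every $\ell$ on $H$ there is an $\ell'$ on $G$ with $T(G,\ell',t)\cong T(H,\ell,t)$.
\end{lemma}

\begin{proof}
Choose a subgraph $M$ of $G$ that consists of disjoint trees, one for each vertex of $H$, and one further edge for each edge of $H$. Give the tree edges length $0$ in both directions, copy $\ell$ to the further edges, and give all edges outside $M$ length $\infty$. Contracting the trees is an isomorphism $Z(M)\to Z(H)$. It maps cycles to closed walks of the same length, and every cycle of $H$ lifts to a cycle of the same length. So it maps $L(M)$ onto $L(H)$.
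\end{proof}

Let $d(u,v)$ denote the least length of a walk from $u$ to $v$. An edge $uv$ is \emph{tight} if $\ell(u,v)=d(u,v)$ and $\ell(v,u)=d(v,u)$. A tight chord splits a short cycle $C$ into two short cycles with sum $C$, since each of them replaces a part of $C$ by a step that is no longer.

\begin{lemma}[Tightening]\label{lem:tight}
Let $uv$ be an edge of $G$ with $d(u,v)+d(v,u)\le t$. Lowering $\ell(u,v)$ to $d(u,v)$ and $\ell(v,u)$ to $d(v,u)$ changes neither $d$ nor, up to isomorphism, $T$.
\end{lemma}

\begin{proof}
The claim on $d$ is clear. Add a new arc $e=(u,v)$ with lengths $d(u,v)$ and $d(v,u)$. By Lemma~\ref{lem:parallel}, it suffices to show that $T(G+e)\cong T(G)$.

Let $P$ and $Q$ be shortest walks in $G$ from $u$ to $v$ and from $v$ to $u$. Substituting $P$ for $e$ defines a surjection $\rho:Z(G+e)\to Z(G)$ that fixes $Z(G)$. Its kernel is generated by $e-P=eQ-PQ$, which lies in $L(G+e)$. Moreover, $-P\equiv Q$ modulo $L(G)$. Hence the image of a short cycle is congruent modulo $L(G)$ to a closed walk of the same length. Therefore $\rho(L(G+e))=L(G)$, and $\rho$ induces an isomorphism of the quotients.
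\end{proof}

\begin{lemma}[Clique-sums]\label{lem:sums}
A clique-sum of order at most two of torsion-free graphs $H_1,H_2$ is torsion-free.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:minor}, we may assume that no edge is deleted. The sum is then $G=H_1\cup H_2$, and $Z(G)=Z(H_1)\oplus Z(H_2)$. It suffices to arrange that $L(G)=L(H_1)\oplus L(H_2)$. This is clear if every short cycle lies in $H_1$ or $H_2$. Otherwise $H_1\cap H_2$ is an edge $uv$, and some short cycle passes through $u$ and $v$. By Lemma~\ref{lem:tight}, we may assume that $uv$ is tight. It then splits every short cycle that lies in neither graph into a short cycle of $H_1$ and a short cycle of $H_2$.
\end{proof}

\section{Linklessly embeddable graphs are torsion-free}\label{sec:flat}

This section contains the core of the proof. We first prove a statement about free groups, and then apply it to the fundamental group of the complement of a flat embedding.

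\subsection{Almost invariant sets}

Let $F$ be a non-trivial finitely generated free group that acts freely on a non-empty set $\Omega$ with finitely many orbits. A set $S\subseteq\Omega$ is \emph{almost invariant} if any two points of $\Omega$ are separated by $fS$ for only finitely many $f\in F$. These sets form an $F$-invariant Boolean algebra. For such a set, the sum
\[
\Phi_S(x,y):=\sum_{f\in F}\bigl(\one_{fS}(y)-\one_{fS}(x)\bigr)
\]
has finitely many non-zero terms. It satisfies $\Phi_S(x,y)+\Phi_S(y,z)=\Phi_S(x,z)$ and $\Phi_S(gx,gy)=\Phi_S(x,y)$. It follows that
\[
\chi_S(g):=\Phi_S(x,gx)
\]
is independent of $x$ and defines a homomorphism $\chi_S:F\to\bZ$. This homomorphism depends linearly on $\one_S$, and $\chi_{fS}=\chi_S=-\chi_{S^c}$.

Throughout this subsection, $\mathcal A$ is an $F$-invariant Boolean algebra of almost invariant sets, and $\Lambda\subseteq\Hom(F,\bZ)$ is the subgroup generated by $\{\chi_S:S\in\mathcal A\}$. The following lemma is a case of the nestedness theorem of Bergman, Bowditch, and Dunwoody~\cite{Bergman,Bowditch,Dicks}. We include a proof, which uses a real-valued variant of Bergman's norm.

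\begin{lemma}[Nested generators]\label{lem:nested}
There is an $F$-invariant family $\mathcal T\subseteq\mathcal A\setminus\{\emptyset,\Omega\}$ of pairwise non-crossing sets such that $\{\chi_S:S\in\mathcal T\}$ generates $\Lambda$. For $S\in\mathcal T$, only the identity of $F$ fixes the bipartition $\{S,S^c\}$.
\end{lemma}

\begin{proof}
Choose orbit representatives $x_0,\dots,x_r$. Put the Cayley tree of a free basis on $Fx_0$, and join $fx_i$ to $fx_0$ for all $f\in F$ and $i\ge1$. This gives an $F$-invariant tree $X$ on $\Omega$, with finitely many orbits of edges and with finite maximum degree $\gamma$. For almost invariant $S$, the set $\delta S$ of edges of $X$ between $S$ and $S^c$ meets each orbit in a finite set, so it is finite.

If $S\ne\emptyset,\Omega$, the stabilizer of $\{S,S^c\}$ acts freely on the finite non-empty set of endpoints of edges in $\delta S$. It is therefore finite, and hence trivial. This proves the last assertion.

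\emph{The norm.} Let $\|\cdot\|$ be the $1$-norm on real functions on $\Omega\times\Omega$, and put
\[
v_S(x,y):=(2\gamma)^{-\operatorname{dist}_X(x,y)}\bigl(\one_S(y)-\one_S(x)\bigr),\qquad \|S\|:=\|v_S\|.
\]
An edge of $X$ lies on at most $2n\gamma^{n-1}$ oriented paths with $n$ edges. Hence $|\delta S|/\gamma\le\|S\|<\infty$. The norm is invariant under translation and complementation. If $S$ and $S'$ cross, then
\begin{equation}\label{eq:strict}
\|S\cap S'\|+\|S^c\cap S'^c\|<\|S\|+\|S'\|.
\end{equation}
Indeed, each pair $(x,y)$ contributes at least as much to the right side as to the left, and a pair with $x\in S\setminus S'$ and $y\in S'\setminus S$ contributes only to the right.

\emph{There is no infinite sequence with $\|S_1\|>\|S_2\|>\cdots$.} Suppose there is one. The numbers $|\delta S_k|$ are bounded, so we may assume that they all equal some $n$. For $e\in\delta S$, let $H_e$ be the vertex set of the component of $X-e$ that contains the end of $e$ in $S$. The function $\one_S-\sum_{e\in\delta S}\one_{H_e}$ is constant, so $v_S=\sum_{e\in\delta S}v_{H_e}$. Sets of the form $H_e$ fall into finitely many orbits. After passing to a subsequence, we therefore have
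\[
v_{S_k}=\sum_{i=1}^n f_{i,k}\,v_i
\]
with $f_{i,k}\in F$ and with functions $v_i$ of finite norm that do not depend on $k$.

Pass to a further subsequence so that, for all $i,j$, the sequence $(f_{i,k}^{-1}f_{j,k})_k$ is either constant or injective. Being constant defines an equivalence relation on the indices. Collecting the terms of each class gives
\[
v_{S_k}=\sum_j g_{j,k}\,u_j,
\]
where the $u_j$ have finite norm and do not depend on $k$, and $(g_{i,k}^{-1}g_{j,k})_k$ is injective for $i\ne j$. The triangle inequality gives $\|S_k\|\le\sum_j\|u_j\|$.

We also have $\|S_k\|\to\sum_j\|u_j\|$. If the $u_j$ have finite support, this holds because the action is free, so that the translates $g_{j,k}u_j$ eventually have disjoint supports. The general case follows by approximating each $u_j$ in norm by a function of finite support. But a strictly decreasing sequence cannot converge to an upper bound. This proves the claim.

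\emph{Thin sets.} Call $S\in\mathcal A\setminus\{\emptyset,\Omega\}$ \emph{thin} if neither $S$ nor $S^c$ is a disjoint union of two members of $\mathcal A$ of norm less than $\|S\|$. Let $\mathcal T$ be the family of thin sets. It is closed under translation and complementation. The claim permits induction on the norm, which shows that $\{\chi_S:S\in\mathcal T\}$ generates $\Lambda$.

Suppose that two thin sets $S,S'$ cross, where $\|S\|\ge\|S'\|$. Since $S$ is thin, we may assume that $\|S\cap S'\|\ge\|S\|$, after replacing $S'$ by its complement if necessary. By~\eqref{eq:strict},
\[
\|S^c\cap S'^c\|<\|S'\|\le\|S\|.
\]
Since $S'$ is thin, it follows that $\|S\cap S'^c\|\ge\|S'\|$. Applying~\eqref{eq:strict} to $S$ and $S'^c$ gives $\|S^c\cap S'\|<\|S\|$. So $S^c$ is a disjoint union of two members of $\mathcal A$ of smaller norm, a contradiction.
\end{proof}

\begin{proposition}[Division]\label{prop:division}
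If $\chi\in\Hom(F,\bZ)$ and $p\chi\in\Lambda$ for an integer $p\ge1$, then $\chi\in\Lambda$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:nested}, we can write $p\chi=\sum_{i=1}^k a_i\chi_{S_i}$ with $a_i\in\bZ$ and $S_i\in\mathcal T$, where the bipartitions $\{S_i,S_i^c\}$ lie in distinct orbits. Their translates satisfy the hypotheses of Theorem~\ref{thm:tree}. Let $Y$ and $\iota$ be as in that theorem. Direct the edge $\{fS_i,fS_i^c\}$ towards the side that contains $\iota(fS_i)$. Since the stabilizers are trivial, this orientation is well defined and $F$-invariant.

Suppose that a function $h:V(Y)\to\bZ$ increases by $c_i$ along every edge of the $i$-th orbit. Then
\begin{equation}\label{eq:height}
h(gv)-h(v)=\sum_{i=1}^k c_i\chi_{S_i}(g)\qquad\text{for all }g\in F,\ v\in V(Y).
\end{equation}
For $v=\iota(x)$, this follows from the definition of $\chi_{S_i}$ by summing along the path from $\iota(x)$ to $\iota(gx)$. It extends to all $v$ because the left side takes equal values at adjacent vertices.

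As $Y$ is a tree, such a function $h$ exists for $c_i=a_i$. It satisfies $h(gv)=h(v)+p\chi(g)$. Put $h':=\lfloor h/p\rfloor$. Then $h'(gv)=h'(v)+\chi(g)$. Consequently, $h'$ increases by the same integer $b_i$ along all edges of the $i$-th orbit. Applying~\eqref{eq:height} to $h'$ gives $\chi=\sum_i b_i\chi_{S_i}\in\Lambda$.
\end{proof}

\subsection{From panels to almost invariant sets}

\begin{theorem}\label{thm:flat}
Every linklessly embeddable graph is torsion-free.
\end{theorem}

\begin{proof}
Let $G$ be linklessly embeddable, and fix $\ell$ and $t$. We may assume that $G$ has a cycle. Take a flat embedding and put $U:=\mathbb S^3\setminus G$. The group $F:=\pi_1(U)$ is finitely generated, and it is free by Theorem~\ref{thm:rst}. It acts by deck transformations on the universal cover $\widetilde U$.

Choose a panel $\Pi_C$ for every cycle $C$, and a triangulation of $\mathbb S^3$ in which $G$ and all these panels are subcomplexes. For each edge $e$, let $m_e\subset U$ be a small circle around the midpoint of a $1$-simplex of $e$, oriented by the right-hand rule. It crosses $\Pi_C$ exactly once if $e$ lies on $C$, and it misses $\Pi_C$ otherwise. By Alexander duality, the map
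\begin{equation}\label{eq:alexander}
\Hom(F,\bZ)=H^1(U;\bZ)\longrightarrow Z(G),\qquad \chi\longmapsto\bigl(\chi(m_e)\bigr)_{e\in E(G)},
\end{equation}
is an isomorphism. Its inverse sends a circulation to the linking number with that circulation. In particular, $F$ is non-trivial.

On each $m_e$ choose a point that lies on no panel, and let $\Omega_e\subset\widetilde U$ be its preimage. Then $F$ acts freely on $\Omega:=\bigcup_e\Omega_e$, with orbits $\Omega_e$. For $x\in\Omega_e$, let $\sigma x$ be the endpoint of the lift of $m_e$ that starts at $x$. The map $\sigma$ commutes with $F$. For an almost invariant set $S\subseteq\Omega$, the numbers
\[
n_e^+(S):=|\{x\in\Omega_e: x\notin S,\ \sigma x\in S\}|,\qquad
n_e^-(S):=|\{x\in\Omega_e: x\in S,\ \sigma x\notin S\}|
\]
are finite. Let $z_S\in Z(G)$ be the image of $\chi_S$ under~\eqref{eq:alexander}. For $x\in\Omega_e$ we have $\sigma x=gx$, where $g\in F$ represents the loop $m_e$ up to conjugacy. Hence
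\begin{equation}\label{eq:zS}
z_S(e)=\Phi_S(x,\sigma x)=n_e^+(S)-n_e^-(S).
\end{equation}
With the convention $0\cdot\infty=0$, define
\[
\kappa(S):=\sum_{e\in E(G)}\bigl(\ell^+(e)\,n_e^+(S)+\ell^-(e)\,n_e^-(S)\bigr).
\]
Call an almost invariant set $S$ \emph{light} if $\kappa(S)\le t$.

\emph{Step 1: If $S$ is light, then $z_S\in L$.} By~\eqref{eq:zS}, the cycles in a conformal decomposition of $z_S$ have total length at most $\kappa(S)$. So each of them is short.

\emph{Step 2: Every short cycle $C$ equals $z_S$ for a light set $S$.} The interior of $\Pi_C$ is simply connected and is a closed subset of $U$. Its preimage in $\widetilde U$ is a locally finite disjoint union of copies $f\widetilde\Pi$, $f\in F$, each of which projects homeomorphically. The surface $\widetilde\Pi$ is connected and properly embedded in the simply connected manifold $\widetilde U$, so it separates $\widetilde U$ into two sides. Let $S$ consist of the points of $\Omega$ on one side.

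A path between two points of $\Omega$ meets only finitely many of the surfaces $f\widetilde\Pi$, so $S$ is almost invariant. If $e$ lies on $C$, then exactly one of the lifts of $m_e$ from a point $x\in\Omega_e$ to $\sigma x$ meets $\widetilde\Pi$, and it crosses once. For other edges, no lift meets $\widetilde\Pi$. Thus $n_e^+(S)+n_e^-(S)$ equals $1$ on $C$ and $0$ elsewhere. As $z_S$ is a circulation, $z_S=\pm C$. After replacing $S$ by $S^c$ if necessary, we have $z_S=C$, and $\kappa(S)$ is the length of $C$.

\emph{Step 3: The light sets span a ring.} Let $R$ be the additive group of functions $\Omega\to\bZ$ generated by the indicator functions of the light sets. It is $F$-invariant and contains $\one_\Omega$. Each $n_e^\pm$ is a directed cut function, and hence submodular. Therefore
\[
\kappa(S\cap S')+\kappa(S\cup S')\le\kappa(S)+\kappa(S').
\]
So if $S$ and $S'$ are light, then at least one of $S\cap S'$ and $S\cup S'$ is light. In both cases,
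\[
\one_S\one_{S'}=\one_{S\cap S'}=\one_S+\one_{S'}-\one_{S\cup S'}\in R.
\]
By bilinearity, $R$ is closed under multiplication.

It follows that $\mathcal A:=\{S\subseteq\Omega:\one_S\in R\}$ is an $F$-invariant Boolean algebra of almost invariant sets. Since $\chi_S$ is linear in $\one_S$, the associated group $\Lambda$ is generated by the $\chi_S$ with $S$ light. By Steps~1 and~2, the isomorphism~\eqref{eq:alexander} maps $\Lambda$ onto $L$. Proposition~\ref{prop:division} now shows that $Z(G)/L$ has no torsion.
\end{proof}

\section{The exceptional graph $K_{4,4}^-$}\label{sec:k44}

One member of the Petersen family is torsion-free, although it has no linkless embedding. We label $K_{4,4}^-$ so that it has the edges $a_ib_k$, $xa_i$, and $yb_k$ for $i,k\in\{1,2,3\}$.

\begin{lemma}\label{lem:k44}
The graph $K:=K_{4,4}^-$ is torsion-free.
\end{lemma}

\begin{proof}
Fix $\ell$ and $t$. Every graph with at most $14$ edges is torsion-free by Theorems~\ref{thm:rst} and~\ref{thm:flat}. So we may assume that every edge of $K$ lies on a short cycle. By Lemma~\ref{lem:tight}, we may then assume that every edge is tight. Every cycle of $K$ with six or eight edges has a chord. Hence $L$ is generated by the short $4$-cycles.

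\emph{Case 1: For some $i\ne j$, no short $4$-cycle contains both $xa_i$ and $xa_j$.} Say $\{i,j\}=\{1,2\}$. Let $K'$ arise from $K-x$ by adding the edges $a_1a_3$ and $a_2a_3$. Give them, in each direction, the lengths of the paths $a_1xa_3$ and $a_2xa_3$. Substituting these paths for the new edges is an isomorphism $Z(K')\to Z(K)$. It sends short cycles to short closed walks, and every short $4$-cycle of $K$ is the image of a short cycle. So $T(K)\cong T(K')$, which vanishes because $K'$ has $14$ edges.

\emph{Case 2: For all $i\ne j$, some short $4$-cycle contains both $xa_i$ and $xa_j$.} Let $C$ be a short $4$-cycle that avoids $x$ and $y$. We can write $C=(a_i,b_k,a_j,b_l)$ in such a way that some cycle $(a_i,x,a_j,b_m)$ is short. By Lemma~\ref{lem:exchange}, the cycle $C':=(a_i,x,a_j,b_l)$ lies in $L$. Hence so does $C'-C=(a_i,x,a_j,b_k)$. Therefore $L$ is generated by some set of $4$-cycles through $x$ or $y$.

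A circulation is determined by its values on the nine edges $a_ib_k$, which we orient from $a_i$ to $b_k$. This embeds $Z(K)$ in $\bZ^9$, and a $4$-cycle through $x$ or $y$ becomes a difference of two unit vectors. The quotient of $\bZ^9$ by any set of such differences is free. Hence its subgroup $Z(K)/L$ has no torsion.
\end{proof}

The next lemma is a routine application of the splitter theorem and may well be known. It shows that $K_{4,4}^-$ is an isolated exception.

\begin{lemma}\label{lem:split}
A $3$-connected graph with no minor in $\cP$ is linklessly embeddable or isomorphic to $K_{4,4}^-$.
\end{lemma}

\begin{proof}
Otherwise it has $K_{4,4}^-$ as a proper minor, by Theorem~\ref{thm:rst}. By Theorem~\ref{thm:splitter}, it has a minor obtained from $K_{4,4}^-$ by one of the following operations, up to symmetry. Each of them produces a minor in $\cP$.
\begin{enumerate}
\item Add $a_1a_2$. Contracting $xa_3$ gives $G_7$.
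\item Add $xy$. Contracting this edge gives $K_{3,3,1}$.
\item Add $xb_1$. Contracting $yb_1$ gives $K_{3,3,1}$, whose classes of size three are $\{a_1,a_2,a_3\}$ and $\{x,b_2,b_3\}$.
\item Split $a_1$ into adjacent vertices $a'$ and $a''$, where $a'$ is joined to $x,b_1$ and $a''$ is joined to $b_2,b_3$. Contracting $yb_1$ gives a non-bipartite graph on eight vertices. The $Y\Delta$-exchanges at $x$ and $a''$ turn it into $K_6$, so it is $G_8$.\qedhere
\end{enumerate}
\end{proof}

\section{Certificates for the six excluded minors}\label{sec:six}

We now construct torsion in the members of $\cP$. In each case the listed cycles are the faces of an embedding in the projective plane, but only the following parity argument is needed. Given a set $O$ of edges, call a closed walk \emph{odd} if it has an odd number of steps in $O$. An odd closed walk contains an odd cycle of no greater length.

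\begin{lemma}[Parity certificate]\label{lem:parity}
Let $O\subseteq E(G)$ have odd cardinality, and suppose that no odd cycle is short. Let $C_1,\dots,C_k$ be short cycles such that every edge lies on exactly two of them, and every edge of $O$ is traversed in the same direction by both. Then $T$ has an element of order two.
\end{lemma}

\begin{proof}
We have $\sum_iC_i=2z$ with $z\in Z(G)$, and $z(e)=\pm1$ for $e\in O$. The sum of the coordinates in $O$ is odd for $z$ and even for every element of $L$. So $z\notin L$ and $2z\in L$.
\end{proof}

\begin{proposition}\label{prop:six}
For every $H\in\cP$ there are $\ell$ and $t$ such that $T(H,\ell,t)$ has an element of order two.
\end{proposition}

\begin{proof}
We verify the hypotheses of Lemma~\ref{lem:parity}. All lengths that are not specified are $\infty$, and we consider only cycles of finite length.

\smallskip\noindent\emph{The graph $K_{3,3,1}$.} Let its classes be $\{o\}$, $\{p_1,p_2,p_3\}$, and $\{q_1,q_2,q_3\}$. For $i\ne j$, put
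\[
\ell(o,p_i)=\ell(p_i,q_j)=\ell(q_i,p_i)=\ell(q_i,o)=1,\qquad t=4,
\]
and let $O$ consist of the three edges $p_iq_i$. The short cycles are exactly the six triangles $(o,p_i,q_j)$ and the three cycles $(p_i,q_j,p_j,q_i)$. None of them is odd, and they traverse every edge twice in the same direction.

\smallskip\noindent\emph{The graph $K_6$.} Let its vertex set be $\{o\}\cup\bZ_5$. Put
\[
\ell(i,i+1)=3,\qquad \ell(i+2,i)=2,\qquad \ell(o,i)=\ell(i,o)=3,\qquad t=8,
\]
and let $O$ consist of the five edges $\{i,i+1\}$. The ten triangles $(i,i+1,i+2)$ and $(o,i+2,i)$ have length $8$ and cover the edges as required.

An odd cycle has length at least $9$ if it passes through $o$ or has at least three steps in $O$. Any other odd cycle has one step $+1$ and $m$ steps $-2$, where $1-2m\equiv0\pmod5$. Then $m\ge3$, and the length is again at least $9$.

\smallskip\noindent\emph{The graphs $G_7$ and $G_8$.} Start from $K_6$ as above. Apply a $\Delta Y$-exchange to the triangle $(o,i+2,i)$ for $i=0$ to obtain $G_7$. Doing so for both $i=0$ and $i=1$ gives $G_8$, since the triangle $(2,3,4)$ survives. Call the new vertex $s_i$, and put
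\[
\ell(o,s_i)=\ell(s_i,o)=2,\qquad \ell(i+2,s_i)=\ell(s_i,i)=1.
\]
A cycle can pass through $s_i$ in three ways: from $i+2$ to $i$, from $i+2$ to $o$, or from $o$ to $i$. Each passage has the length of the corresponding step in $K_6$. So odd cycles still have length at least $9$.

Remove the exchanged triangle from the list of cycles. The other listed cycles use its edges in exactly these three steps, once each. Rerouting them through $s_i$ gives the required list.

\smallskip\noindent\emph{The Petersen graph $G_{10}$.} Let its vertices be $x_i,y_i$ for $i\in\bZ_5$. Put
\[
\ell(x_i,x_{i+1})=2,\qquad \ell(y_i,y_{i+2})=3,\qquad \ell(x_i,y_i)=\ell(y_i,x_i)=1,\qquad t=10,
\]
and let $O$ consist of the five edges $y_iy_{i+2}$. The cycle $(x_0,x_1,x_2,x_3,x_4)$ and the five cycles $(x_i,x_{i+1},y_{i+1},y_{i+3},y_i)$ have length $10$ and cover the edges as required.

Consider an odd cycle with $k$ steps of the form $(x_i,x_{i+1})$ and $m$ steps in $O$. Then $k+2m\equiv0\pmod5$. If $m=1$, then $k\ge3$ and the cycle uses two edges of the form $x_iy_i$, so its length is at least $11$. If $m=3$, then $k\ge4$ and the length is at least $17$. If $m=5$, the length is at least $15$.

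\smallskip\noindent\emph{The graph $G_9$.} Start from $G_{10}$ as above, apply a $Y\Delta$-exchange at $x_0$, and put
\[
\ell(x_4,x_1)=4,\qquad \ell(x_4,y_0)=\ell(y_0,x_1)=3,\qquad \ell(x_1,y_0)=\ell(y_0,x_4)=3.
\]
The first three of these steps replace the paths through $x_0$ and have the same lengths. Reroute the three listed cycles through $x_0$ accordingly, and add the triangle $(x_4,x_1,y_0)$ of length $10$ to the list.

An odd cycle that avoids the steps $(x_1,y_0)$ and $(y_0,x_4)$ corresponds to an odd closed walk in $G_{10}$, so it is not short. Consider an odd cycle that uses at least one of them. Define $k$ and $m$ as before, counting the other three new steps as paths through $x_0$. If $m\ge3$, the length is at least $12$. Let $m=1$. If exactly one of the two steps is used, then $k+2-1\equiv0\pmod5$, so $k\ge4$ and the length is at least $14$. If both are used, the step in $O$ avoids $y_0$, and it is preceded and followed by edges $x_iy_i$. The length is then at least $6+3+2=11$.
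\end{proof}

\section{The characterization and consequences for opt-in graphs}\label{sec:main}

\begin{theorem}[Characterization]\label{thm:main}
Let $G$ be a graph. The following are equivalent:
\begin{enumerate}
\item Every digraph on $G$ that has a forward cycle basis is forward opt-in.
\item For every weight function on $\biG$, some minimum forward cycle basis is undirected.
\item $G$ has no minor in $\cP=\{K_6,K_{3,3,1},G_7,G_8,G_9,G_{10}\}$.
\item $G$ can be built from linklessly embeddable graphs and copies of $K_{4,4}^-$ by clique-sums of order at most two.
\item $G$ is torsion-free.
\end{enumerate}
If these conditions hold, then every digraph on $G$ is also opt-in.
\end{theorem}

\begin{proof}
(1)$\Rightarrow$(2). The digraph $\biG$ has a forward cycle basis, and integral bases are undirected.

(2)$\Rightarrow$(3). Suppose that $G$ has a minor in $\cP$. By Proposition~\ref{prop:six} and Lemma~\ref{lem:minor}, some group $T(G,\ell,t)$ has an element of order two. Give the arc $(u,v)$ of $\biG$ the weight $w(u,v):=\min\{\ell(u,v),t+1\}$. Truncation at $t+1$ does not change the short cycles. So $T(\biG,(w,\infty),t)\cong T(G,\ell,t)$ by Lemma~\ref{lem:parallel}. By Proposition~\ref{prop:greedy}(2), no minimum forward cycle basis is undirected.

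(3)$\Rightarrow$(4). We use induction on $|V(G)|$. Graphs with at most four vertices are linklessly embeddable. A larger graph that is not $3$-connected is a clique-sum of order at most two of two of its minors with fewer vertices. The $3$-connected case is Lemma~\ref{lem:split}.

(4)$\Rightarrow$(5). This follows from Theorem~\ref{thm:flat} and Lemmas~\ref{lem:k44} and~\ref{lem:sums}.

(5)$\Rightarrow$(1), and the last assertion. Let $D$ be a digraph on $G$ with arcs $e_1,\dots,e_m$ and weights $w$. By Lemmas~\ref{lem:parallel} and~\ref{lem:minor}, $T(D,\ell,t)=0$ for all $\ell$ and $t$. Put
\[
w_\varepsilon(e_i):=w(e_i)+\varepsilon2^i.
\]
For small $\varepsilon>0$, cycles with different arc sets have different weights under $w_\varepsilon$, and their order refines the order under $w$. By the optimality of the greedy algorithm, the minimum basis for $w_\varepsilon$ is also minimum for $w$. It is integral by Proposition~\ref{prop:greedy}(1). This applies to both forward and non-forward bases.
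\end{proof}

Condition~(2) shows that a failure of integrality on $G$ is always witnessed by the prime two. Condition~(3) makes recognition explicit, since it consists of six minor tests for fixed graphs.

\begin{corollary}\label{cor:algorithm}
On digraphs whose underlying graph has no minor in $\cP$, a minimum integral cycle basis can be computed in polynomial time. So can a minimum integral forward cycle basis, whenever a forward cycle basis exists.
\end{corollary}

\begin{proof}
Scale the input weights to integers. Then $\varepsilon=2^{-m-1}$ is small enough in the preceding proof. Compute a minimum cycle basis~\cite{survey} or a minimum forward cycle basis~\cite{GLS} for $w_\varepsilon$.
\end{proof}

The corollary covers all linklessly embeddable graphs. These include the apex graphs, which become planar after deleting one vertex (see~\cite{RST95}). It also covers all $K_5$-minor-free graphs and all $K_{3,3}$-minor-free graphs, because each member of $\cP$ has both $K_5$ and $K_{3,3}$ as minors. For the forbidden minors of Riccardi and Lindner, Theorem~\ref{thm:main} gives the following.

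\begin{corollary}\label{cor:X}
Every member of $\mathcal X$ has a minor in $\cP$. In particular, every embedding of it in $\mathbb S^3$ contains two linked cycles.
\end{corollary}

The graph $K_6$ is opt-in~\cite{RL}, so the opt-in class is strictly larger than the class in Theorem~\ref{thm:main}. The next example shows that a small local change destroys this property of $K_6$.

\begin{example}[$K_6$ with three vertices of degree three added]\label{ex:stars}
Label $K_6$ by $\{o\}\cup\bZ_5$. Give the edges $\{i,i+1\}$ weight $19$, and let them form the set $O$. Give the edges $\{i,i+2\}$ weight $21$, and give the edges from $o$ to $0,1,2,3,4$ the weights $17,25,21,21,25$. For each of the triangles $\{o,2,4\}$, $\{o,4,1\}$, and $\{o,1,3\}$, add a new vertex and join it to the three corners by edges of weight $13$. Call the resulting graph $K_6^*$. Put $\ell=(w,w)$ and $t=59$.

The five triangles $(i,i+1,i+2)$, the triangles $(o,0,2)$ and $(o,0,3)$, and the nine triangles at the new vertices are short. They cover the edges as required in Lemma~\ref{lem:parity}. The odd triangles of $K_6$ are $\{o,i,i+1\}$ and $\{i,i+1,i+3\}$, and they have weight at least $61$. Longer cycles of $K_6$ have weight at least $68$. A passage through a new vertex costs $26$, more than the edge that joins its ends, and that edge is not in $O$. So no odd cycle of $K_6^*$ is short. By Lemma~\ref{lem:parity} and Proposition~\ref{prop:greedy}(2), $K_6^*$ is not opt-in.
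\end{example}

\begin{theorem}\label{thm:largest}
Let $\mathcal G$ be a class of multigraphs that is closed under taking minors, adding parallel edges, and $\Delta Y$- and $Y\Delta$-exchanges. Then all members of $\mathcal G$ are opt-in if and only if all members of $\mathcal G$ are linklessly embeddable.
\end{theorem}

\begin{proof}
Loops affect neither property. Linklessly embeddable multigraphs are opt-in by Theorem~\ref{thm:main}. If some member of $\mathcal G$ is not linklessly embeddable, then $\mathcal G$ contains a member of the Petersen family, and hence $K_6$. Doubling the edges of a triangle and applying a $\Delta Y$-exchange to the copies adds a vertex joined to the three corners. So $\mathcal G$ contains $K_6^*$, which is not opt-in.
\end{proof}

The linklessly embeddable multigraphs are themselves closed under these operations~\cite{RST95}. They therefore form the largest such class of opt-in graphs.

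\section{Conclusion and future directions}\label{sec:conclusion}

We determined the graphs on which minimum forward cycle bases can always be chosen integral. They have six excluded minors, and they are the clique-sums of order at most two of linklessly embeddable graphs and $K_{4,4}^-$ (Theorem~\ref{thm:main}). All of them are opt-in, and on them both minimum integral cycle basis problems are solved by the existing greedy algorithms (Corollary~\ref{cor:algorithm}).

The set $\mathcal X$ remains undetermined. What is left is to understand the opt-in graphs that have a minor in $\cP$. In such a graph, some direction-dependent lengths produce torsion, but symmetric lengths never do. Example~\ref{ex:stars} suggests that this is a fragile property, and we ask whether all but finitely many $5$-connected opt-in graphs are linklessly embeddable. A second question concerns individual digraphs. Theorem~\ref{thm:main} treats all digraphs on a graph at once, but a particular digraph can be forward opt-in even if its underlying graph has a minor in $\cP$. It would be interesting to characterize these digraphs by excluded directed minors.

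\end{document}
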